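# A Fourth-Root Law for Testing Reward Functions by Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Gleave et al. proved that a small EPIC distance between two reward functions implies small regret, and observed that the converse fails in some environments. We determine the strongest converse available in environments designed for the purpose. Fix $M$ test environments on $n$ states, with discount $\gamma$, a bounded number of actions, and at most $b$ successors per action. We prove that a typical reward has a false positive: another reward with the same optimal policies in every test, at EPIC distance
$$\tilde\Omega\left(\frac nM\cdot\frac{\sqrt{1-\gamma}}{\min\{b,\,M/n\}^{1/4}}\right).$$
We then construct two-action environments that match this bound up to logarithmic factors, provided $\gamma\ge1/2$ and both $b$ and $M/n$ are at least polylogarithmic. With unrestricted dynamics and a fixed discount, the optimal precision is therefore $(n/M)^{5/4}$ up to $M=n^2$, and $n^{3/4}/M$ thereafter. This is polynomially better than the same number of fixed linear comparisons can achieve.

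## 1 Introduction

A learned reward is commonly tested by optimizing it and checking the resulting behavior. Gleave et al. [6] call this the *rollout method*, and point out that a wrong reward can pass. They propose comparing rewards directly by the EPIC distance. Their main theorem [6, Theorem 4.9] bounds regret by a multiple of this distance.

That theorem is one-sided. As they note, an environment that ignores the agent's actions gives zero regret to every reward. However, a benchmark designer chooses the environments and can use many of them. How far can the theorem be reversed? Specifically, how small an EPIC distance can be certified by zero regret in $M$ environments chosen in advance?

There is a natural guess. A reward $R(s,s')$ on $n$ states has $n^2$ parameters, and $M$ two-action environments reveal $Mn$ binary decisions. If these were signs of fixed linear functionals, the best precision would be of order $n^2/(Mn)=n/M$ [7, 10].

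We show that this guess is wrong even at $\gamma=1/2$. A decision depends on the values of later decisions, and stochastic transitions can make this dependence oscillate rapidly. The resulting gain is the fourth root of the number of states over which a transition is spread (section 5). We also prove that no design gains more (section 4). Table 1 summarizes the outcome.

**Table 1:** Smallest EPIC distance certified by zero regret for a typical reward, at fixed $\gamma\ge1/2$. Logarithmic factors are omitted, including in the ranges. The last three rows have matching upper and lower bounds.

| Dynamics | Number of tests | Precision |
|---|---|---|
| Deterministic | $M\ge n$ | at least $n/M$ |
| At most $b$ successors | $M\ge nb$ | $n/(Mb^{1/4})$ |
| Unrestricted | $n\le M\le n^2$ | $(n/M)^{5/4}$ |
| Unrestricted | $M\ge n^2$ | $n^{3/4}/M$ |

## 2 Related work

DARD [18] and STARC [15] modify EPIC to take the dynamics into account. STARC distances bound regret from both sides, where regret is maximized over all pairs of policies that the learned reward ranks in a given order. The rollout method sees only optimal policies, so that converse does not apply to it.

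The closest work concerns environment design for inverse reinforcement learning. Amin and Singh [1] identify a state reward to precision $\varepsilon$ with $O(\log(n/\varepsilon))$ environments, chosen adaptively. We borrow their device of comparing an outcome with a lottery between two others. Brown et al. [4] verify alignment with two environments built from the tester's reward. Cao et al. [5] obtain exact identification from entropy-regularized policies, whose action probabilities reveal real numbers. Here the environments are fixed before the reward is known, and only optimal actions are observed.

Our construction uses repeated folding, an idea from polyhedral approximation [3] and neural network approximation [19]. A square-root limit on the number of folds that survive noise also appears in smoothed analysis of the simplex method [2, 9], which inspired our use of convexity. Those results concern two-dimensional shadows of a polyhedron. The exponent $5/4$ requires control of simultaneous ties at arbitrarily many states. We obtain it using the McMullen–Vitale inequality [12, 17] and the face decomposition underlying conic Steiner formulas [11].

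## 3 Background

We fix $n$ states, $k\ge2$ actions and a discount $\gamma\in[0,1)$, and write $H=1/(1-\gamma)$. Rewards are matrices $R(s,s')$, as in the gridworld examples of [6]. We write $R_s$ for row $s$, $|R|$ for the Euclidean norm, and $\|R\|=|R|/n$. A *Gaussian reward* has independent standard normal entries.

**Definition 3.1.** An *environment* specifies a next-state distribution $p_{s,a}$ for each state and action. It has *branching* $b\le n$ if every $p_{s,a}$ has at most $b$ nonzero entries.

The initial state is uniform, so a policy is optimal exactly when it uses only optimal actions at every state. Other initial distributions reveal no more than this.

**Definition 3.2 (EPIC [6], with uniform distributions).** Let $\mathrm{row}_R(s)$ be the mean of row $s$. The *canonical form* of $R$ is
$$\bar R(s,s')=R(s,s')+\gamma\,\mathrm{row}_R(s')-\mathrm{row}_R(s)-\gamma\,\mathrm{mean}(R).$$
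If $\bar R_A$ and $\bar R_B$ are nonzero and make an angle $\phi$, their *EPIC distance* is $D(R_A,R_B)=\sin(\phi/2)$.

Every row of $\bar R$ sums to zero. Moreover, $\bar R$ differs from $R$ by potential shaping, so the two have the same optimal policies [13]. We only compare rewards with nonzero canonical form.

**Definition 3.3.** A *suite* is a list of $M$ environments. A reward $R_B$ *passes* the suite against $R_A$ if, in each environment, some policy is optimal for both.

Both of our bounds are stated in terms of
$$\varepsilon_*=\frac nM\cdot\frac{\sqrt{1-\gamma}}{\min\{b,\,M/n\}^{1/4}}.$$
The letters $c,C$ denote positive constants that may change from line to line. They depend only on $k$ in the lower bound, and are absolute in the upper bound.

## 4 False positives in every suite

In this section we show that no suite resolves rewards much below $\varepsilon_*$. Proofs are in section A.2.

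The optimal policy changes when the reward crosses a tie between actions. We first bound the size of the set on which $r$ ties hold at once. For an $(n^2-r)$-dimensional polyhedral set of rewards, let $\mathrm{area}_r$ be the integral of the standard Gaussian density over it.

**Definition 4.1.** A *tie pattern* $I$ is a set of triples $(s,a_0,a)$. Triples with the same state $s$ must share the base action $a_0$ and have linearly independent vectors $p_{s,a_0}-p_{s,a}$. Let $V^I(R)$ be the optimal value vector when each base action is forced at its state. The *tie set* is
$$\Gamma_I=\{R:\ (p_{s,a_0}-p_{s,a})\cdot(R_s+\gamma V^I(R))=0\ \text{ for all }(s,a_0,a)\in I\}.$$

**Lemma 4.2.** *Let $n\ge4$. In any environment with branching $b$, and for every $r\ge1$,*
$$\sum_{|I|=r}\mathrm{area}_r(\Gamma_I)\le\left(C\sqrt{H\log n}\;\frac nr\,\min\{b,n/r\}^{1/4}\right)^r.$$

Informally, all ties are formed from the same $n$ convex value functions, whose total curvature is limited. One tie can draw on all of that curvature, but $r$ independent ties must share it. This produces the factor $(n/r)^{1/4}$, which in turn limits the information in a policy.

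**Proposition 4.3.** *Let $n\ge4$, let $R'$ and $\zeta$ be independent Gaussian rewards, and let $R=\sqrt{1-\sigma^2}\,R'+\sigma\zeta$ with $0<\sigma\le1/2$. Take any environment with branching $b$, and merge identical actions. The optimal policy $\pi(R)$ is almost surely unique, and its conditional entropy satisfies*
$$\mathrm{Ent}(\pi(R)\mid R')\le3n\min\{\xi b^{1/4},\ \xi^{4/5}\},\qquad \xi=C\sigma\sqrt{H\log n}.$$

To improve substantially on the estimate $R'$, a suite must supply order $n^2$ bits. This gives our first main result.

**Theorem 4.4.** *Let $n\ge4$, fix any suite of $M$ environments with branching $b$, and let $R_A$ be Gaussian. With probability at least $0.9$, some $R_B$ has exactly the same optimal policies as $R_A$ in every environment, while*
$$D(R_A,R_B)\ge c\min\left\{1,\ \varepsilon_*/\sqrt{\log n}\right\}.$$
*The same bound holds for the error of any estimate of $R_A$ computed from these policies.*

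## 5 An optimal suite

We now match Theorem 4.4. Proofs are in section A.3.

**Definition 5.1.** A reward is *$B$-flat* if $\max_{s,s'}|\bar R(s,s')|\le B\|\bar R\|$.

Let $\lambda=\log(nH)$.

**Theorem 5.2.** *There is a constant $C_0$ with the following property. Suppose $\gamma\ge1/2$, $B\ge1$ and $\min\{b,M/n\}\ge C_0B^8\lambda^3$. There is a random suite of at most $M$ two-action environments with branching $b$ such that, for each $B$-flat $R_A$, with probability at least $1-1/n$, every $R_B$ that passes against $R_A$ satisfies*
$$D(R_A,R_B)\le CB^4\lambda^3\,\varepsilon_*.$$

The suite does not depend on either reward. The candidate $R_B$ need not be flat, and may be chosen after seeing the suite.

**Corollary 5.3.** *If $\gamma\ge1/2$ and $\min\{b,M/n\}\ge C\lambda^7$, there is a fixed suite of at most $M$ two-action environments with branching $b$ with the following property. With probability at least $0.9$ over a Gaussian $R_A$, every passing $R_B$ has $D(R_A,R_B)\le C\lambda^5\varepsilon_*$.*

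The idea is as follows. A *gadget* on roughly $w$ states measures one ratio of returns. Its internal transitions collect unknown rewards, but spreading each transition over $w$ states reduces this noise to about $w^{-1/2}$. The gadget passes the ratio through a sawtooth with $\tau$ pieces and height about $H/\tau^2$. The sawtooth stays above the noise up to $\tau\approx\sqrt H\,w^{1/4}$. A final group of $w$ decisions locates the ratio within its piece, giving precision $1/(\tau w)$. About $n^2$ gadgets are needed, and they fill $M\approx nw$ environments.

### 5.1 The gadget

Let $w$ be a power of two, chosen in section 5.2, and let $c_1$ be a small constant. Put
$$\eta=10B\sqrt{(\log n)/w},\qquad J=\lceil\log_4H\rceil.$$
Let $m_1$ be the largest power of two with $m_1^2\eta\le c_1$, and let $m_2=\dots=m_J=1$. Define
$$\alpha_0=1,\qquad\beta_j=\frac{2\alpha_j}{1+2\alpha_j},\qquad\alpha_{j+1}=\frac{\gamma\beta_j}{8m_{j+1}^2}.$$

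A gadget contains three deterministic cycles. Independently, each is a self-loop with probability $1/n$ and has length three otherwise. It also contains disjoint *blocks*
$$X,\ Y,\ Z,\ F_1,\ G_1,\ \dots,\ F_J,\ G_J,\ Q$$
of $w$ states each. We identify a block with the uniform distribution on it. States in $X$, $Y$ and $Z$ move to the first state of the first, second and third cycle respectively. Draw $u$ uniformly from $[0,1]$, and define the distributions $F_0=X$ and $G_0=uY+(1-u)Z$.

**Definition 5.4.** A *level-$j$ comparator* with threshold $\theta$ and bias $h$, where $|\theta|+|h|\le2$, is a state with the two actions
$$p_+=(1-\beta_j)F_j+\beta_j\left[\tfrac12(Y+Z)+\tfrac{h-\theta}4(Y-Z)\right],$$
$$p_-=(1-\beta_j)G_j+\beta_j\left[\tfrac12(Y+Z)+\tfrac{h+\theta}4(Y-Z)\right].$$

For $0\le j<J$, the states of $F_{j+1}$ and $G_{j+1}$ are level-$j$ comparators. Divide $[-1,1]$ into $m=m_{j+1}$ equal intervals. For each interval:

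- Each of its two endpoints is the threshold of $w/(2m)$ states of $F_{j+1}$, with bias $0$.
- Its midpoint is the threshold of $w/m$ states of $G_{j+1}$, with bias $1/(2m^2)$.

The states of $Q$, called *readers*, are level-$J$ comparators with bias $0$. No transition enters a reader. At states that are not comparators, the two actions coincide.

### 5.2 The suite

A gadget uses at most $15\lambda w$ states. A *layout* packs $\lfloor n/(15\lambda w)\rfloor$ gadgets into the state space, makes unused states absorbing, and relabels all states by a uniformly random permutation.

Draw independent layouts until the total number of gadgets is at least $C_1B^2n^2\log n$, for a large constant $C_1$. This takes at most $M_0w/2$ layouts, where $M_0=CB^2\lambda^2n$. Let $w$ be the largest power of two not exceeding $\min\{M/M_0,\ b/(15\lambda)\}$, and set
$$T=\lfloor M/(M_0w)\rfloor,\qquad q=1/(2wT).$$

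Each layout yields $T$ pairs of environments. For each pair, every reader independently draws $\theta$ uniformly from $[-2,2-q]$. It uses threshold $\theta$ in the first environment and $\theta+q$ in the second. There are at most $M$ environments, and their branching is at most $3w\le b$.

## 6 Conclusion

We have determined, up to logarithmic factors, how small an EPIC distance zero regret can certify for a typical reward. At a fixed discount $\gamma\ge1/2$, a small distance $\varepsilon$ takes
$$\tilde\Theta\left(n\,\varepsilon^{-4/5}+n^{3/4}\,\varepsilon^{-1}\right)$$
environments. This quantifies the case made in [6] for comparing rewards directly, since the cost remains even with exact policy optimization and full control of the dynamics.

The upper bound assumes exact optimal policies and a flat true reward, and it concerns rewards of the form $R(s,s')$. We have not optimized the logarithmic factors or the dependence on the number of actions.

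## A Supplementary material

### A.1 Standard tools

We use the coarea formula, Hoeffding's inequality with and without replacement [8], and the following two results.

**McMullen–Vitale inequality [12, 17].** For compact convex $K\subset\mathbb R^N$, let $W(K)=\mathbb E\max_{v\in K}v\cdot\zeta$, where $\zeta$ is standard Gaussian. Then
$$(2\pi)^{-N/2}\int e^{-\mathrm{dist}(z,K)^2/2}\,dz\le e^{W(K)}.\tag{1}$$

**Matrix Chernoff bound [16].** Let $\Sigma$ be a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $\Lambda$. Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb E\Sigma$. For $t\ge6\mu_+$,
$$\Pr[\lambda_{\min}(\Sigma)\le\mu_-/2]\le d\,e^{-\mu_-/(8\Lambda)},\qquad\Pr[\lambda_{\max}(\Sigma)\ge t]\le d\,2^{-t/\Lambda}.\tag{2}$$

### A.2 Proofs for the lower bound

Write $N=n^2$, and let $e_s$ be the $s$th coordinate vector of $\mathbb R^n$.

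#### A.2.1 Proof of Lemma 4.2

Fix a tie pattern $I$ of size $r$. Necessarily $r\le kn$. At each state, orthonormalize the vectors $p_{s,a_0}-p_{s,a}$. This gives unit vectors $u_1,\dots,u_r$, attached to states $s_1,\dots,s_r$. Each has coordinate sum zero and at most $kb$ nonzero entries. Write $V=V^I$ and
$$g_i(R)=u_i\cdot(R_{s_i}+\gamma V(R)).$$
Then $\Gamma_I=\{g=0\}$. Each $V_j$ is a maximum of finitely many linear functions, whose gradients are discounted occupancy measures. Thus $V_j$ is convex and piecewise linear, and its gradients have $\ell_1$ norm $H$.

**The level sets of $g$ are translates.** Fix $i$, let $s=s_i$, and put $\delta=p_{s,a_0}\cdot u_i\in[-1,1]$. Consider the reward
$$D_i(j,j')=\mathbf 1[j=s]\,(u_i(j')-\delta)+\delta\,(\mathbf 1[j=s]-\gamma\mathbf 1[j'=s]).$$
The first summand has mean zero under the forced action at $s$. Adding it to $R$ therefore leaves $V$ unchanged, increases $g_i$ by one, and fixes the other coordinates of $g$. The second summand is potential shaping. It adds $\delta e_s$ to $V$, so it adds a constant vector to each $R_j+\gamma V$ and leaves $g$ unchanged. The same reasoning applies to any real multiple of $D_i$.

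Let $\Pi_j$ be the orthogonal projection onto $\mathrm{span}\{p_{j,a}\}_a$. Both $V$ and $g$ depend on row $j$ only through $\Pi_jR_j$. Let $d_i$ be $D_i$ with each row projected in this way. Then
$$g\Big(R+\sum_iy_id_i\Big)=g(R)+y\qquad(y\in\mathbb R^r).\tag{3}$$
Since $D_i=e_su_i^\top-\gamma\delta\,\mathbf 1e_s^\top$, we have
$$|d_i|\le\omega_s:=1+\Big(\sum_j|\Pi_je_s|^2\Big)^{1/2}.$$
Moreover, $\sum_{s,j}|\Pi_je_s|^2=\sum_j\mathrm{rank}\,\Pi_j\le kn$. By Cauchy–Schwarz,
$$\sum_s\omega_s\le(1+\sqrt k)\,n.\tag{4}$$

**Convexity bounds the Jacobian.** Define
$$\mu_j=\min\Big\{\sum_i|u_i(j)|,\ \Big(2\log(8n)\sum_iu_i(j)^2\Big)^{1/2}\Big\},$$
$$\mathcal Y=\Big\{y\in[-1,1]^r:\ \Big|\sum_iy_iu_i(j)\Big|\le\mu_j\text{ for all }j\Big\}.$$
Cauchy–Schwarz gives $\sum_j\mu_j\le\min\{r\sqrt{kb},\sqrt{2nr\log(8n)}\}$. Consider
$$\Psi(R)=\max_{y\in\mathcal Y}\Big[y\cdot g(R)-\tfrac12|y|^2\Big]+\gamma\sum_j\mu_jV_j(R).$$
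For each fixed $y\in\mathcal Y$, the total coefficient of $V_j$ lies in $[0,2\mu_j]$, and the remaining terms are affine. Hence $\Psi$ is convex.

Let $O$ be the open set where $V$ is locally linear and $g$ lies in the interior of $\mathcal Y$. By (3), $O$ differs from $\{g\in\mathcal Y\}$ by a null set. On $O$ the maximizer is $y=g(R)$. So $\nabla^2\Psi=(\nabla g)^\top\nabla g$ there, and $\nabla\Psi$ belongs to
$$K=\sum_i[-1,1]\,e_{s_i}u_i^\top+2H\Big(\sum_j\mu_j\Big)B_1^N,$$
where $B_1^N$ is the unit $\ell_1$ ball. The width of this set satisfies
$$W:=W(K)\le r+2H\sqrt{2\log(2N)}\sum_j\mu_j\le CrH\log n\,\sqrt{\min\{b,n/r\}}.\tag{5}$$

For $t>0$, convexity makes $R\mapsto R+t\nabla\Psi(R)$ injective on $O$. The image of $R$ is within distance $|R|$ of $tK$. Changing variables and applying (1), we get
$$\mathbb E\big[\mathbf 1_O\det(\mathrm{Id}+t(\nabla g)^\top\nabla g)\big]\le e^{tW},$$
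where the expectation is over a Gaussian reward. Let $\mathrm{Jac}=\det(\nabla g(\nabla g)^\top)^{1/2}$. The determinant in the expectation is at least $t^r\,\mathrm{Jac}^2$. Taking $t=r/W$ and using Cauchy–Schwarz gives
$$\mathbb E[\mathbf 1_O\,\mathrm{Jac}]\le(eW/r)^{r/2}.\tag{6}$$

**From the Jacobian to the zero set.** The Gaussian density $\varphi$ satisfies $\varphi(R+v)+\varphi(R-v)\ge2e^{-|v|^2/2}\varphi(R)$. Since $\mathcal Y$ is symmetric, the coarea formula and (3) give
$$\mathbb E[\mathbf 1_O\,\mathrm{Jac}]=\int_{\mathcal Y}\mathrm{area}_r(\{g=y\})\,dy\ \ge\ \mathrm{area}_r(\Gamma_I)\int_{\mathcal Y}e^{-|\sum_iy_id_i|^2/2}\,dy.$$

Draw the $y_i$ independently and uniformly from $[-1/\omega_{s_i},1/\omega_{s_i}]$. By Hoeffding's inequality and a union bound over $j$, we have $y\notin\mathcal Y$ with probability at most $1/4$. Also $\mathbb E|\sum_iy_id_i|^2\le r/3$, so this squared norm exceeds $r$ with probability at most $1/3$. The last integral is therefore at least $\frac5{12}e^{-r/2}\prod_i(2/\omega_{s_i})$. Combining this with (5) and (6),
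$$\mathrm{area}_r(\Gamma_I)\le\Big(C\sqrt{H\log n}\,\min\{b,n/r\}^{1/4}\Big)^r\prod_i\omega_{s_i}.$$
Finally, (4) gives $\sum_{|I|=r}\prod_i\omega_{s_i}\le(k^2\sum_s\omega_s)^r/r!\le(Cn/r)^r$. ∎

#### A.2.2 Proof of Proposition 4.3

For a deterministic policy $\pi$, define the linear functionals
$$h_{s,a}(R)=(p_{s,\pi(s)}-p_{s,a})\cdot(R_s+\gamma V^\pi(R)).$$
The policy is optimal exactly on the cone $\mathcal K_\pi$ where all $h_{s,a}\ge0$ [14].

For arbitrary vectors $z_s$, the reward with rows $z_s-(p_{s,\pi(s)}\cdot z_s)\mathbf 1$ has $V^\pi=0$ and $h_{s,a}=(p_{s,\pi(s)}-p_{s,a})\cdot z_s$. So functionals $h_{s,a}$ with $a\ne\pi(s)$ are nonzero, and those taken at distinct states are linearly independent. In particular, the optimal policy is almost surely unique.

Let $F$ be a face of $\mathcal K_\pi$ of codimension $r$ in $\mathbb R^N$. Any $r$ independent constraints that are tight on $F$ form a tie pattern $I$. On $\mathcal K_\pi$ we have $V^I=V^\pi$, so $F\subseteq\Gamma_I$. At a point in the relative interior of $F$, at most $r$ states have ties. Such a point belongs to at most $k^r$ cones. Thus, for $r\ge1$,
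$$\sum_\pi\ \sum_{\substack{F\text{ face of }\mathcal K_\pi\\ \mathrm{codim}\,F=r}}\mathrm{area}_r(F)\le k^r\sum_{|I|=r}\mathrm{area}_r(\Gamma_I).\tag{7}$$
For $r=0$, the left side equals one.

Put $P_\pi=\Pr[R\in\mathcal K_\pi\mid R']$. A separating hyperplane and the Gaussian tail bound give
$$\sqrt{P_\pi}\le\exp\left(-\frac{(1-\sigma^2)\,\mathrm{dist}(R',\mathcal K_\pi)^2}{4\sigma^2}\right).$$
Partition the values of $R'$ by the face $F$ whose relative interior contains the nearest point $x$ of $\mathcal K_\pi$. Then $R'=x+v$ with $v\perp\mathrm{span}\,F$, so $\varphi(R')\le\varphi(x)$. Integrating over $v$ shows that $F$ contributes at most $(C\sigma)^r\,\mathrm{area}_r(F)$ to $\mathbb E\sqrt{P_\pi}$. By (7) and Lemma 4.2,
$$\mathbb E\sum_\pi\sqrt{P_\pi}\le1+\sum_{r\ge1}\Big(\xi\,\frac nr\min\{b,n/r\}^{1/4}\Big)^r.$$

For $t\ge0$ we have $1+\sum_r(t/r)^r\le e^t$, and hence $1+\sum_r(t/r)^{5r/4}\le e^{5t/4}$. The right side above is therefore at most both $\exp(n\xi b^{1/4})$ and $\exp(\frac54n\xi^{4/5})$. Two applications of Jensen's inequality give
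$$\mathrm{Ent}(\pi(R)\mid R')\le2\log\mathbb E\sum_\pi\sqrt{P_\pi},$$
which completes the proof. ∎

#### A.2.3 Proof of Theorem 4.4

Write $R_A=R$ as in Proposition 4.3, with $\sigma=\min\{1/2,\ \varepsilon_*/(C\sqrt{\log n})\}$. Then
$$\xi\le\max\{(n/M)b^{-1/4},\ (n/M)^{5/4}\}.$$
Each optimal policy has conditional entropy at most $3n^2/M$. So the tuple of all $M$ policies has conditional entropy at most $3n^2$.

Given $R'$, call a tuple *likely* if its conditional probability is at least $e^{-300n^2}$. There are at most $e^{300n^2}$ likely tuples. By Markov's inequality, the observed tuple is likely with probability at least $0.99$. By Chebyshev's inequality, $|R|\le2n$ with probability at least $0.98$.

Fix an estimator and a likely tuple, and let $\hat R$ be the resulting estimate. Suppose $|R|\le2n$ and $D(R,\hat R)\le\varepsilon$. Since $|\bar R|\le2|R|$, the matrix $\bar R$ is within $8\varepsilon n$ of the line spanned by the canonical form of $\hat R$.

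The matrices $R$ and $\bar R$ have the same projection onto the $(n-1)^2$-dimensional space of matrices with zero row and column sums. Hence the projection of $R$ onto a subspace of dimension $d=n^2-2n\ge n^2/2$, determined by $\hat R$, has norm at most $8\varepsilon n$. Given $R'$, this projection has density at most $(2\pi\sigma^2)^{-d/2}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so the event has conditional probability at most $(19\varepsilon/\sigma)^d$.

Take $\varepsilon=c\sigma$ with $c$ small. A union bound over likely tuples contributes at most $0.01$. Every estimator therefore has error above $\varepsilon$ with probability at least $0.9$.

It remains to produce a false positive. Call a reward with unique optimal policies *certified* if all rewards with the same optimal policies are within distance $\varepsilon$ of it. Consider the estimator that returns a fixed certified reward with the observed policies, whenever one exists. Its error is at most $\varepsilon$ whenever $R_A$ is certified. So $R_A$ is certified with probability at most $0.1$. ∎

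### A.3 Proofs for the upper bound

Let $\mathcal Z$ be the space of matrices with zero row sums. Put $f=\bar R_A/\|\bar R_A\|\in\mathcal Z$, whose entries lie in $[-B,B]$. Throughout, $\Delta$ denotes a matrix in $\mathcal Z$ orthogonal to $f$. The constants are chosen in the order $c_1$, $C_1$, $C_0$.

Let $\tau_j=\prod_{i\le j}2m_i$ and $\tau=\tau_J$. Since $J\le H$, we have $\gamma^J\ge1/4$. Since $\alpha_j\le4^{-j}$, the product $\prod_j(1+2\alpha_j)$ is bounded. The definitions in section 5.1 therefore give
$$c\tau_j^{-2}\le\alpha_j,\ \beta_j\le C\tau_j^{-2},\qquad c_1/4\le\tau^2\eta/H\le4c_1.\tag{8}$$
Our choice of $w$ satisfies
$$w\ge\frac{\min\{b,M/n\}}{CB^2\lambda^2}\ge\frac{C_0}{C}B^6\lambda.\tag{9}$$
For large $C_0$, it follows that $\eta\le c_1$, that $2m_1$ divides $w$, and that $\tau/B$ and $n/B^2$ exceed any prescribed constant. We also have $w^{-1/2}\le\eta\le H/\tau^2$.

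#### A.3.1 Random cycles

Draw states $v_1,v_2$ independently and uniformly. If they are equal, set $v_3=v_1$. Otherwise draw $v_3$ uniformly from the remaining states. This is the law of each cycle in a gadget, and it is invariant under rotation of the cycle. With $\mathrm{col}_E$ denoting column means, define
$$x(E)=(1-\gamma)\,\mathrm{col}_E(v_1)+\gamma\,\frac{E(v_1,v_2)+\gamma E(v_2,v_3)+\gamma^2E(v_3,v_1)}{1+\gamma+\gamma^2}.$$
Let $x,y,z$ be these functionals for the gadget's three cycles. Let $\mathcal E$ be the event
$$z(f)\le x(f)\le y(f),\qquad y(f)-z(f)\ge1/50.$$
On $\mathcal E$, put
$$\rho=\frac{(x-z)(f)}{(y-z)(f)}\in[0,1],\qquad\psi=x-\rho y-(1-\rho)z.$$

**Lemma A.1.** $\mathbb E[\mathbf 1_{\mathcal E}\,\psi(\Delta)^2]\ge c\|\Delta\|^2/B^2$.

*Proof.* Let $E\in\mathcal Z$. Then $x(E)$ is a convex combination of four variables, each with mean zero and second moment at most $\|E\|^2$. We claim that their pairwise covariances are at least $-Cn^{-1/2}\|E\|^2$.

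For two cycle edges, this follows by Cauchy–Schwarz from
$$\mathbb E[E(v_1,v_2)E(v_2,v_3)]=\frac{\sum_vE(v,v)^2}{n^2}-\frac{\sum_{v\ne v'}E(v,v')\,(E(v',v)+E(v',v'))}{n^2(n-2)}.$$
The variable $\mathrm{col}_E(v_1)$ has covariance zero with $E(v_1,v_2)$ and nonnegative covariance with $E(v_3,v_1)$. Its conditional mean given $(v_2,v_3)$ is $\mathrm{col}_E(v_2)$ if $v_2=v_3$, and $-(\mathrm{col}_E(v_2)+\mathrm{col}_E(v_3))/(n-2)$ otherwise. This conditional mean has $L^2$ norm at most $Cn^{-1/2}\|E\|$, which proves the claim.

The variable $E(v_1,v_2)$ has second moment $\|E\|^2$ and weight at least $2/7$. As $n$ is large,
$$\|E\|^2/16\le\mathbb E\,x(E)^2\le\|E\|^2.\tag{10}$$

Suppose first that the three cycles are independent. Let $\mathrm{Det}$ be the determinant with rows $(1,x(f),x(\Delta))$, $(1,y(f),y(\Delta))$ and $(1,z(f),z(\Delta))$. Expanding its square and applying (10) on the span of $f$ and $\Delta$ gives
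$$\mathbb E\,\mathrm{Det}^2=6\det\mathrm{Cov}(x(f),x(\Delta))\ge\|\Delta\|^2/50.$$
Also, $|\mathrm{Det}|$ is at most the range of $x(f),y(f),z(f)$ times $|x(\Delta)|+|y(\Delta)|+|z(\Delta)|$. Configurations with range below $1/50$ therefore contribute at most $9\|\Delta\|^2/2500$. Given any one cycle, some two of the cycles intersect with probability at most $27/n$. So intersecting configurations contribute at most $CB^2\|\Delta\|^2/n$.

The remaining contribution is at least $\|\Delta\|^2/100$. By symmetry, at least a sixth of it comes from $\mathcal E$. On that event, $|\psi(\Delta)|=|\mathrm{Det}|/(y-z)(f)\ge|\mathrm{Det}|/(2B)$. Finally, each disjoint configuration is at least as likely in a gadget as under independent sampling. ∎

#### A.3.2 Sampling errors

For a distribution $P$ on states, write $E(s,P)=P\cdot E_s$ and $V(P)=P\cdot V$. There are two kinds of *sampling error*:

- For a comparator $s$ and a block $P$ that it can enter, the quantity $E(s,P)$. There are at most four such blocks. Let $\mathrm{err}_s(E)$ be the largest absolute value among them.
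- The *entry errors* $V(X)-Hx(E)$, $V(Y)-Hy(E)$ and $V(Z)-Hz(E)$, where $V$ is the value under $E$.

An entry error is the average of one column over a block, minus the mean of that column. So, for $E\in\mathcal Z$, each sampling error is the average of a zero-sum vector $v$ over a uniform $w$-subset of $n-1$ of its coordinates. Here $v$ is a uniformly random row or centered column of $E$. Given $v$, the second moment is at most
$$\frac{|v|^2}{(n-1)^2}+\frac{|v|^2}{w(n-1)}.$$
Hence each sampling error has second moment at most $3\|E\|^2/w$. For every matrix $E$, it also has absolute value at most $|E|/\sqrt w$.

Let $\mathcal F$ be the event that all of the gadget's sampling errors for $f$ are at most $\eta$ in absolute value. Hoeffding's inequality gives $\Pr[\mathcal F]\ge1-n^{-10}$. Since $|\psi(\Delta)|\le2n\|\Delta\|$, Lemma A.1 remains true with $\mathcal E\cap\mathcal F$ in place of $\mathcal E$.

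For a reader $s$, let $N_s(E)$ be the sum of the three absolute entry errors and
$$2\,\mathrm{err}_s(E)+\sum_{j=1}^J\frac{2^{j-J}}w\sum_{s'\in F_j\cup G_j}\mathrm{err}_{s'}(E).$$
The weights have bounded sum. Consequently
$$N_s(f)\le C\eta\ \text{ on }\mathcal F,\qquad N_s(E)\le\frac{C|E|}{\sqrt w},\qquad\mathbb E\,N_s(E)^2\le\frac{C\|E\|^2}w,\tag{11}$$
where the last bound is for $E\in\mathcal Z$.

#### A.3.3 What a gadget measures

Put $L=V(Y)-V(Z)$ and $d_j=V(F_j)-V(G_j)$. Up to a term common to all level-$j$ comparators, Definition 5.4 gives
$$p_\pm\cdot V=\frac{\beta_j}4\Big(hL\pm(d_j/\alpha_j-\theta L)\Big).\tag{12}$$

Fix the $f$-optimal actions in all blocks $F_j,G_j$. Let $\mathrm{Adv}_{s,\theta}(E)$ be the resulting action value of $+$ minus that of $-$, at reader $s$ with threshold $\theta$. This is linear in $E$. It is affine in $\theta$ with slope $-\nu_s(E)$, where
$$\nu_s(E)=\tfrac12\beta_J\big(\gamma L+E(s,Y)-E(s,Z)\big).$$

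**Lemma A.2.** *On $\mathcal E\cap\mathcal F$, the following hold with probability at least $1/2$ over $u$.*

1. *Every state in the blocks $F_j,G_j$ with $1\le j\le J$ has a unique $f$-optimal action.*
2. *For every reader $s$, the function $\theta\mapsto\mathrm{Adv}_{s,\theta}(f)$ is strictly decreasing, with root $\theta_s\in[-3/2,3/2]$.*
3. *There is a number $\kappa$ with $c/\tau\le|\kappa|\le C/\tau$ such that $\ell_s:=\mathrm{Adv}_{s,\theta_s}$ satisfies, for every $E$,*
$$|\ell_s(E)-\kappa H\psi(E)|\le C\Big(\frac H{\tau^2}|(y-z)(E)|+N_s(E)\Big).\tag{13}$$
*The right side of (13) also bounds $|\nu_s(E)|$.*

*Proof.* We first compute the optimal values under $f$. Here $L\ge H/50-2\eta\ge H/100$.

For an interval $[a,a']$ with midpoint $a''$, the function $\frac12(|t-a|+|t-a'|)-|t-a''|$ vanishes outside the interval. Inside, it equals the distance from $t$ to the nearer endpoint. Define
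$$\mathrm{Saw}_m(t)=2m\cdot\mathrm{dist}\big(t,\{-1,-1+2/m,\dots,1\}\big)-1$$
on $[-1,1]$, and set it to $-1$ elsewhere. On $[-1,1]$ this function has slopes $\pm2m$ and preserves the uniform distribution.

Maximizing (12) at each comparator and averaging over the two blocks gives
$$\Big|d_{j+1}-\alpha_{j+1}L\,\mathrm{Saw}_{m_{j+1}}\Big(\frac{d_j}{\alpha_jL}\Big)\Big|\le2\eta.\tag{14}$$
The function of $d_j$ in (14) has Lipschitz constant $2m_{j+1}\alpha_{j+1}/\alpha_j\le1/2$. Set $t_0=\rho-u$ and $t_{j+1}=\mathrm{Saw}_{m_{j+1}}(t_j)$. Since $|d_0-Lt_0|\le2\eta$, induction gives $|d_j-\alpha_jLt_j|\le4\eta$.

By (12), the difference of action values at a level-$j$ comparator is within $6\eta$ of $\frac12\gamma\beta_jL(t_j-\theta)$. It therefore has the strict sign of $t_j-\theta$ whenever
$$|t_j-\theta|>C\tau_j^2\eta/H,\tag{15}$$
where this constant $C$ does not depend on $c_1$.

As $u$ varies, each $t_j$ has density at most one. At level $j<J$ there are $2m_{j+1}+1$ distinct thresholds. The probability that (15) fails for any of them, at any such level, is at most
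$$C\sum_{j<J}m_{j+1}\tau_j^2\eta/H\le C\tau^2\eta/H\le Cc_1.$$
Choose $c_1$ so that this probability, and the right side of (15) for $j=J$, are both at most $1/2$. This proves parts 1 and 2.

Now keep these actions fixed and evaluate an arbitrary reward $E$. The comparators follow the signs of $t_j-\theta$, so they select one linear piece of each sawtooth. Thus $d_{j+1}$ equals
$$\pm\frac{2m_{j+1}\alpha_{j+1}}{\alpha_j}\,d_j$$
plus a fixed multiple of $L$, plus the sampling errors averaged over the two blocks. Unrolling this recursion gives a number $\rho_s$, independent of $E$, such that
$$\big|\ell_s(E)-\kappa\,(V(X)-V(Z)-\rho_sL)\big|\le N_s(E),\qquad|\kappa|=\gamma(1-\beta_J)\tau\alpha_J.\tag{16}$$
By (8), $|\kappa|$ is of order $1/\tau$.

At $E=f$ we have $\ell_s(f)=0$ and $|V(X)-V(Z)-\rho L|\le2\eta$. So (11) and (16) give
$$|\rho_s-\rho|\le C\tau\eta/H\le C/\tau.$$
Replacing $V(X),V(Y),V(Z)$ in (16) by $Hx(E),Hy(E),Hz(E)$ and their entry errors proves (13). The bound on $\nu_s$ follows from its definition and $\beta_J\le C/\tau^2$. ∎

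#### A.3.4 Proof of Theorem 5.2

Say that a reader $s$ is *bracketed* in a pair of environments if its thresholds satisfy $\theta<\theta_s<\theta+q$. Call a gadget *active* if $\mathcal E\cap\mathcal F$ holds, the conclusions of Lemma A.2 hold, and some reader is bracketed.

Condition on a layout satisfying the first two requirements for a given gadget. Its $wT$ combinations of a reader and a pair give independent trials. Each succeeds with the same probability $q/(4-q)$, so some reader is bracketed with probability at least $1-e^{-1/8}\ge0.1$.

In an active gadget, select a successful trial uniformly at random, and put $\ell=\ell_s$ and $\nu=\nu_s$ for its reader $s$. By symmetry, this reader is conditionally uniform on $Q$. In an inactive gadget, put $\ell=\nu=0$.

**Moments of one gadget.** By (10), (11) and $w^{-1/2}\le H/\tau^2$, the right side of (13) has second moment at most $C(H/\tau^2)^2\|E\|^2$ for $E\in\mathcal Z$. Combine this with Lemma A.1 and the inequality $(a+a')^2\ge a^2/2-a'^2$. Since $\tau/B$ is large,
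$$\mathbb E\,\ell(\Delta)^2\ge\frac{H^2}{\tau^2}\Big(\frac c{B^2}-\frac C{\tau^2}\Big)\|\Delta\|^2\ge\frac{cH^2}{\tau^2B^2}\|\Delta\|^2,\qquad\mathbb E\,\nu(E)^2\le\frac{CH^2}{\tau^4}\|E\|^2.$$
Equations (11) and (13) also give, for every matrix $E$,
$$|\ell(E)|\le C(H/\tau)|E|,\qquad|\nu(E)|\le C(H/\tau^2)|E|.$$

**Concentration.** The functionals $\ell$ and $\nu$ depend only on the rows of their own gadget. Gadgets in one layout use disjoint rows. So the sums of $\ell(E)^2$ and $\nu(E)^2$ over one layout are at most $C(H/\tau)^2n^2\|E\|^2$ and $C(H/\tau^2)^2n^2\|E\|^2$ respectively.

Distinct layouts are independent. Let $G\ge C_1B^2n^2\log n$ be the total number of gadgets. For large $C_1$, (2) shows that with probability at least $1-1/n$,
$$\sum\ell(\Delta)^2\ge\frac{cGH^2}{\tau^2B^2}\|\Delta\|^2,\qquad\sum\nu(E)^2\le\frac{CGH^2}{\tau^4}\|E\|^2,\tag{17}$$
simultaneously for all $E\in\mathcal Z$ and all $\Delta\in\mathcal Z$ orthogonal to $f$. The sums range over all gadgets.

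**Passing rewards.** Assume (17), and let $R_B$ pass. Write
$$f'=\bar R_B/\|\bar R_B\|=f\cos\phi+\Delta,\qquad\|\Delta\|=\sin\phi.$$
Consider the selected pair of environments of an active gadget. In each, a policy optimal for both rewards must use the unique $f$-optimal actions in the blocks $F_j,G_j$. At the selected reader it must choose $+$ in the first environment and $-$ in the second. Hence
$$\mathrm{Adv}_{s,\theta}(f')\ge0\ge\mathrm{Adv}_{s,\theta+q}(f').$$
It follows that $|\ell(f')|\le q|\nu(f')|$. Since $\ell(f)=0$, we have $\ell(f')=\ell(\Delta)$. Summing squares and applying (17) and (8),
$$\sin\phi\le\frac{CBq}\tau\le\frac{CB^{3/2}\lambda^{1/4}}{\sqrt H\,w^{1/4}\,wT}\le CB^4\lambda^3\varepsilon_*.\tag{18}$$
The last step uses (9) and $wT\ge M/(2M_0)$.

If the final bound in (18) is at least one, the theorem is immediate. Otherwise, we show that $\phi\le\pi/2$. We cannot have $f'=-f$, because (17) implies that some gadget is active, and an active gadget contains a strict preference. Every convex combination of $f$ and $f'$ also passes. If $\pi/2<\phi<\pi$, one such combination is nonzero and orthogonal to $f$, contradicting (18).

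Therefore $D(R_A,R_B)=\sin(\phi/2)\le\sin\phi$, and (18) proves the theorem. ∎

#### A.3.5 Proof of Corollary 5.3

For a Gaussian reward, every entry of $\bar R$ is Gaussian with bounded variance. Also, $|\bar R|$ is at least the norm of the projection of $R$ onto matrices with zero row and column sums. For large $n$, the reward is therefore $C\sqrt{\log n}$-flat with probability at least $0.95$.

Apply Theorem 5.2 with $B=C\sqrt{\log n}$. The conclusion holds with probability at least $0.9$ over the reward and the suite together. Hence it holds with probability at least $0.9$ for some fixed suite. ∎
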